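\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Sharp Convergence Rates for the Optimal Parameters\\ of Deep Residual Neural Networks}
\author{Claude}
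\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thorpe and van Gennip proved that the optimal parameters of a regularised residual network with $n$ layers converge in $L^2$, along subsequences, to the optimal parameters of an ordinary differential equation. They conjectured the rate $1/n$. We show that the conjecture is false in general and true generically. For a ReLU network with quadratic loss the rate can be exactly $n^{-1/3}$, and for smooth strongly convex losses it can be arbitrarily slow. For $C^{1,1}$ activations and losses, the rate is $1/n$, in $H^1$, for almost all training inputs and regularisation weights. No convexity, coercivity or smallness is assumed. We also prove the rate $1/n$ for activations with kinks, such as ReLU, under quadratic growth and an independence condition which allows training samples to rest on a kink. For analytic activations and losses there is an algebraic rate for all data.
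\end{abstract}

\noindent\textbf{Keywords:} residual networks, deep layer limits, convergence rates, quadratic growth, nonsmooth optimal control

\noindent\textbf{MSC:} 49M25, 49K40, 49J45, 68T07

\section{Introduction}

A residual neural network (ResNet)~\cite{He} adds a small increment to its state in each layer. It can therefore be read as the explicit Euler scheme for an ordinary differential equation (ODE)~\cite{E,HR}. If the parameters are sampled from a fixed regular function, a network with $n$ layers is within $O(1/n)$ of the ODE. The parameters of a trained network, however, solve a nonconvex problem that changes with $n$.

Thorpe and van Gennip~\cite{TvG} studied this problem with an $H^1$ penalty on the parameters. Their main theorem, proved by $\Gamma$-convergence, says that the minimal values converge, and that minimisers converge in $L^2$, along subsequences, to minimisers of a limit problem. It gives no rate. In~\cite[Section~2]{TvG} they conjectured that the minimisers converge at rate $1/n$; the question of rates is also raised in~\cite{Cell}. Qualitative convergence of minimisers has since been proved for other architectures~\cite{HSTW,LW}. A separate line of work compares the training dynamics of deep networks with their limits~\cite{SAP,MWSB,Chizat}. It concerns the parameters reached from a given initialisation, which need not minimise the objective of~\cite{TvG}. As far as we know, the conjecture has remained open.

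In this paper we disprove the conjecture as a statement about all data, and we prove it for almost all problems with a $C^{1,1}$ activation. We also give a sufficient condition for it that applies to the rectified linear unit (ReLU).

The closest error estimates come from optimal control. Dontchev and Hager~\cite{DH} obtain first order convergence of the Euler scheme for smooth problems, assuming coercivity and independence of the active state constraints. Two obstacles separate results of this type from the conjecture. The first is that coercivity is a hypothesis on an unknown minimiser. We prove it for almost all inputs and weights. The idea of combining regularity of the value function with forward uniqueness for the optimality system is classical~\cite{CS}. Daudin and Delarue~\cite{DD} use such forward uniqueness to find an open dense set of data with a stable minimiser for entropically regularised mean-field neural ODEs. Their argument relies on a discriminating property of an infinitely wide layer, whereas our width is fixed. Generic quadratic growth in finite dimensions is studied in~\cite{DIL}.

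The second obstacle is that ReLU is not differentiable, and a minimiser can keep a training sample on the kink in every layer. We handle this by constructing a perturbation of the parameters that cancels the leading Euler error wherever a sample lingers at a kink. No assumption is made on the structure of the set of times at which this happens. The construction draws on the idea of modified equations~\cite{HLW} and on Falk's treatment of the obstacle problem~\cite{Falk}, and our independence condition is modelled on that of~\cite{DH}. For error estimates in a nonsmooth elliptic control problem see~\cite{CNR}.

The rest of the introduction describes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:back} collects background material, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:disc} lists what remains open.

\subsection{The Finite Layer Neural Network}

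Let $(x_s,y_s)\in\R^d\times\R^m$, $s=1,\dots,S$, be training data, and let $x\in\R^{d\times S}$ have columns $x_s$. For $X\in\R^{d\times S}$ we write $\hat X\in\R^{(d+1)\times S}$ for $X$ with a row of ones appended. The weights and biases of layer $i$ form a matrix $u_i=(K_i,b_i)\in\R^{d\times(d+1)}$. With $\eps=1/n$ and $t_i=i\eps$, the states of the network are
\begin{equation}\label{eq:resnet}
X^{(n)}(t_{i+1})=X^{(n)}(t_i)+\eps\,\sigma\big(u_i\hat X^{(n)}(t_i)\big),\quad i=0,\dots,n-1,\qquad X^{(n)}(0)=x,
\end{equation}
where $\sigma:\R\to\R$ acts entrywise. The classification layer has parameters $w=(W,c)\in\R^{m\times(d+1)}$. Given an output function $h$ and a loss $\cL$, the training error of a final state $X$ is
\[
\ell(X,w)=\sum_{s=1}^S\cL\big(h(WX_s+c),y_s\big).
\]

\subsection{Regularisation}

Let $v\in\R^N$, $N=(d+m)(d+1)$, list the entries of $u_0$ and $w$. For $\alpha_1,\alpha_2>0$ and $\lambda\in(0,\infty)^N$ the objective is
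\[
\cE_n=\ell\big(X^{(n)}(1),w\big)+n\sum_{i=1}^{n-1}\big(\alpha_1|K_i-K_{i-1}|^2+\alpha_2|b_i-b_{i-1}|^2\big)+\sum_{k=1}^N\lambda_kv_k^2,
\]
where $|\cdot|$ is the Euclidean (Frobenius) norm. In~\cite{TvG} the last sum reads
\[
\alpha_1\tau_1\|K_0\|^2+\alpha_2\tau_2\|b_0\|^2+\alpha_3\|W\|^2+\alpha_4\|c\|^2,
\]
with the choice of norms left open. Our form amounts to taking weighted Euclidean norms in these four terms. Unweighted norms correspond to a vector $\lambda$ that is constant on each of the four blocks. For $d=m=1$ the two forms coincide.

\subsection{The Deep Layer Limit}

Let $\Theta=H^1([0,1];\R^{d\times(d+1)})\times\R^{m\times(d+1)}$. For $\theta=(u,w)\in\Theta$ with $u=(K,b)$, let $v(\theta)$ list the entries of $u(0)$ and $w$, and let $X=X[\theta]$ solve
\[
\dot X=\sigma(u\hat X),\qquad X(0)=x.
\]
The limit objective is
\[
\cE_\infty(\theta)=\ell\big(X[\theta](1),w\big)+\|\theta\|^2,\qquad
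\|\theta\|^2:=\int_0^1\big(\alpha_1|\dot K|^2+\alpha_2|\dot b|^2\big)\,\dd t+\sum_{k=1}^N\lambda_kv_k(\theta)^2 .
\]
Here $\|\cdot\|$ is a Hilbert norm on $\Theta$, equivalent to the usual one.

We identify $(u_i)_{i=0}^{n-1}$ with the continuous function $u$ that satisfies $u(t_i)=u_i$, is affine on each cell $[t_i,t_{i+1}]$, and is constant on the last cell. The parameters of the $n$-layer network then form a subspace $\Theta^{(n)}\subset\Theta$. Writing $X^{(n)}[\theta]$ for the piecewise affine interpolant of~\eqref{eq:resnet}, we have
\[
\cE_n(\theta)=\ell\big(X^{(n)}[\theta](1),w\big)+\|\theta\|^2,\qquad\theta\in\Theta^{(n)}.
\]

\section{Main Results}\label{sec:main}

Let $V_n,V_\infty$ be the minimal values of $\cE_n,\cE_\infty$, and let $\cM_n,\cM_\infty$ be the sets of global minimisers. We estimate
\[
\err(n)=\sup_{\theta\in\cM_n}\ \inf_{\theta^*\in\cM_\infty}\|\theta-\theta^*\|.
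\]
A bound $\err(n)=O(1/n)$ implies the same bound in the weaker distance of~\cite{TvG}; see Section~\ref{sec:top}.

\begin{assumptions}\label{ass}
The following are assumed throughout.
\begin{enumerate}
\item The function $\ell$ is nonnegative and of class $C^{1,1}_\loc$, that is, it has a locally Lipschitz gradient.
\item The function $\sigma$ is Lipschitz, and $\sigma(z)=\sigma_0(z)+\sum_{\kappa\in Z}a_\kappa\max\{z-\kappa,0\}$, where $\sigma_0\in C^{1,1}_\loc$, $a_\kappa\in\R$, and the set $Z$ of \emph{kinks} is finite.
\end{enumerate}
\end{assumptions}

The quadratic loss and the softmax cross-entropy are allowed. We have $Z=\emptyset$ for $\tanh$, softplus and GELU, and $Z=\{0\}$ for ReLU and leaky ReLU. Our first theorem needs no hypothesis on the minimisers.

\begin{theorem}\label{thm:generic}
Let $Z=\emptyset$, and fix any labels $y_1,\dots,y_S$ and any $\alpha_1,\alpha_2>0$. For Lebesgue almost every $(x,\lambda)\in\R^{d\times S}\times(0,\infty)^N$, the set $\cM_\infty$ is finite and there are $C>0$ and $\gamma\in\R$ such that, for all $n$,
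\begin{equation}\label{eq:rate}
\err(n)\le\frac Cn,\qquad\Big|V_n-V_\infty-\frac\gamma n\Big|\le\frac C{n^2}.
\end{equation}
\end{theorem}

We deduce this from a criterion that applies to individual data sets and allows kinks.

\begin{definition}\label{def}
Let $\theta^*=(u,w)\in\cM_\infty$, $X=X[\theta^*]$ and $z=u\hat X$. Denote the $j$th row of $K$ by $K_{j\cdot}$.
\begin{enumerate}
\item We say that $\theta^*$ has \emph{quadratic growth} if, for some $c_0>0$, we have $\cE_\infty(\theta)\ge V_\infty+c_0\|\theta-\theta^*\|^2$ for all $\theta$ in a neighbourhood of $\theta^*$.
\item Sample $s$ is \emph{regular} for neuron $j$ at time $t$ if $t$ has a neighbourhood $I$ in $[0,1]$ such that
\begin{equation}\label{eq:regular}
\sup_{\rho>0}\ \frac1\rho\int_{I\cap\{\dist(z_{js},Z)\le\rho\}}|K_{j\cdot}|<\infty .
\end{equation}
Otherwise it is \emph{singular}. We say that $\theta^*$ satisfies the \emph{independence condition} if, for all $j$ and $t$, the columns $\hat X_s(t)$ of the samples that are singular for $j$ at $t$ are linearly independent.
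\end{enumerate}
\end{definition}

By Lemma~\ref{lem:reg} below, $z$ is $C^1$. A sample can thus be singular only if $z_{js}(t)\in Z$ and $\dot z_{js}(t)=0$. Any number of samples may cross a kink transversally, and neurons with $K_{j\cdot}\equiv0$ impose no restriction. The independence condition holds automatically if $Z=\emptyset$, or if the states $X_1(t),\dots,X_S(t)$ are affinely independent for all $t$.

\begin{theorem}\label{thm:rate}
Suppose that every $\theta^*\in\cM_\infty$ has quadratic growth and satisfies the independence condition. Then $\cM_\infty$ is finite and~\eqref{eq:rate} holds for some $C$ and $\gamma$.
\end{theorem}

The next theorem shows that the conjecture fails for some data, even when the limit problem has only one minimiser, and that the rate in Theorem~\ref{thm:rate} is sharp.

\begin{theorem}\label{thm:slow}
Let $d=m=1$, $S=2$ and $h=\Id$. In each case below there are training data and weights for which $\cE_\infty$ has a unique minimiser $\theta^*$, and the stated bounds hold for all large $n$ and all $\theta^{(n)}\in\cM_n$.
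\begin{enumerate}
\item[(i)] The activation is ReLU, $\cL(z,y)=|z-y|^2$, and both $\|\theta^{(n)}-\theta^*\|$ and $|W^{(n)}-W^*|$ lie between two positive multiples of $n^{-1/3}$.
\item[(ii)] The activation and loss are as in (i), the hypotheses of Theorem~\ref{thm:rate} hold, one sample is singular at every time, and $|W^{(n)}-W^*|\ge 1/(Cn)$.
\item[(iii)] The activation is $\Id$, and $\|K^{(n)}-K^*\|_{L^2}\ge r_n$. Here $r_n\to0$ is any prescribed sequence, and the losses $\cL(\cdot,y_s)$, which depend on it, are $C^\infty$ and strongly convex.
\end{enumerate}
\end{theorem}

Analyticity rules out the behaviour in (iii).

\begin{proposition}\label{prop:analytic}
If $\sigma$ and $\ell$ are real analytic, then for all data and all weights there are $C,\beta>0$ with $\err(n)\le Cn^{-\beta}$.
\end{proposition}

Each of these upper bounds passes to the trained network on unseen inputs.

\begin{corollary}\label{cor}
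Let $\theta^{(n)}\in\cM_n$ and let $\theta^*$ be a nearest point of $\cM_\infty$. The states of the network with parameters $\theta^{(n)}$ and of the ODE with parameters $\theta^*$, started from the same input, differ by at most $C(\err(n)+1/n)$. The bound is uniform over the layers and over inputs in a bounded set. In the settings of Theorems~\ref{thm:generic} and~\ref{thm:rate} it is $O(1/n)$.
\end{corollary}

\section{Background Material}\label{sec:back}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\Theta$, a dot for the Frobenius product, and $\odot$ for the entrywise product. A function $\varphi\in H^1([0,1];\R^{d\times(d+1)})$ is identified with $(\varphi,0)\in\Theta$. We put $\sigma'=0$ on $Z$ and $\dist(\cdot,\emptyset)=\infty$. Constants $C$, and those implied by $O(\cdot)$, never depend on $n$. For functions of $t$, the notation $O(\cdot)$ refers to the supremum norm $\|\cdot\|_\infty$.

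\subsection{Discrete-to-Continuum Topology}\label{sec:top}

Let $\Pi_n\theta\in\Theta^{(n)}$ have the same $w$ as $\theta$ and the same values of $u$ at $t_0,\dots,t_{n-1}$. Jensen's inequality gives $\|\Pi_n\theta\|\le\|\theta\|$. We also have $\|u\|_\infty\le C\|\theta\|$, and weak convergence in $\Theta$ implies uniform convergence of $u$.

The distance in~\cite{TvG} compares piecewise constant interpolants of $K$ and $b$ in $L^2$, and adds the errors in $W$ and $c$. The piecewise constant and piecewise affine interpolants differ by at most $C\eps\|\theta^{(n)}\|$ in $L^2$. On bounded sets that distance is therefore at most $C(\|\theta^{(n)}-\theta^*\|+\eps)$. For the same reason, the lower bounds in Theorem~\ref{thm:slow} apply to it.

\subsection{Semiconcave and Analytic Functions}

A function $V$ on an open subset of a Euclidean space is \emph{locally semiconcave} if, near each point, $V-C|\cdot|^2$ is concave for some $C$. By Alexandrov's theorem~\cite[Section~6.4]{EG}, such a function is differentiable and has a second order Taylor expansion at almost every point.

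The \L ojasiewicz inequality~\cite[Section~6]{BM} states that if $g$ is real analytic near $\xi^*$ and $g(\xi^*)=0$, then $\dist(\xi,g^{-1}(0))\le C|g(\xi)|^{\beta}$ near $\xi^*$, for some $C>0$ and $\beta\in(0,1]$.

Finally, let $g$ be defined on the closed ball of radius $r$ about $0$ in a Hilbert space. Suppose that $\nabla g$ is $L$-Lipschitz, $|\nabla g(0)|\le L$, and $g(e)\ge-L|e|^2$ on the ball. Then
\begin{equation}\label{eq:descent}
|\nabla g(0)|^2\le C(L,r)\,g(0).
\end{equation}
To see this, take $e=-\min\{r/L,1/(3L)\}\nabla g(0)$ in $-L|e|^2\le g(0)+\nabla g(0)\cdot e+\frac L2|e|^2$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:basic} contains basic estimates. In Section~\ref{sec:corr} we compare $\cE_n$ with a translate of $\cE_\infty$, which gives Theorem~\ref{thm:rate} in Section~\ref{sec:rate}. Theorem~\ref{thm:generic} and Proposition~\ref{prop:analytic} are proved in Section~\ref{sec:generic}, and Theorem~\ref{thm:slow} in Section~\ref{sec:slow}.

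\subsection{Compactness and Regularity of Minimisers}\label{sec:basic}

In this subsection we use only that $\sigma$ is Lipschitz and that $\ell\ge0$ is locally Lipschitz.

\begin{lemma}\label{lem:stab}
Let $\theta=(u,w)$, $\theta'=(u',w')$ and $x$ range over bounded sets. Then $X[\theta]$ and $X^{(n)}[\Pi_n\theta]$ are uniformly bounded and uniformly Lipschitz in $t$. Moreover:
\begin{enumerate}
\item[(a)] $\|Y-X[\theta]\|_\infty\le C\big\|Y-x-\int_0^{\cdot}\sigma(u\hat Y)\big\|_\infty$ for every continuous $Y:[0,1]\to\R^{d\times S}$;
\item[(b)] $\|X[\theta]-X[\theta']\|_\infty\le C\|u-u'\|_{L^1}$;
\item[(c)] $\|X^{(n)}[\Pi_n\theta]-X^{(n)}[\Pi_n\theta']\|_\infty\le C\eps\sum_{i<n}|u(t_i)-u'(t_i)|$;
\item[(d)] $\|X^{(n)}[\Pi_n\theta]-X[\theta]\|_\infty\le C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $X\mapsto\sigma(u(t)\hat X)$ are uniformly Lipschitz and of uniformly linear growth. The bounds and (a)--(c) follow from Gr\"onwall's inequality and its discrete version. For (d), put $X=X[\theta]$. Then $z=u\hat X$ is bounded in $H^1$, and
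\[
\big|X(t_{i+1})-X(t_i)-\eps\sigma(z(t_i))\big|\le C\eps\int_{t_i}^{t_{i+1}}|\dot z|.
\]
These errors sum to $O(\eps)$. The discrete Gr\"onwall inequality gives (d) at the nodes, and the Lipschitz bounds give it between them.
\end{proof}

\begin{lemma}\label{lem:compact}
The sets $\cM_n$ are nonempty and uniformly bounded, and $\cM_\infty$ is nonempty and compact. We have $\cE_\infty(\theta)\le V_\infty+C\eps$ for $\theta\in\cM_n$, and $\err(n)\to0$.
\end{lemma}

\begin{proof}
The number $\ell(X,0)$ does not depend on $X$. Comparison with $\theta=0$ shows that it bounds $\|\theta\|^2$ for every minimiser. Since $\cE_n$ is continuous and coercive on a finite-dimensional space, $\cM_n\neq\emptyset$.

A minimising sequence for $\cE_\infty$ has a weakly convergent subsequence, along which the training error converges by Lemma~\ref{lem:stab}(b). The limit is thus a minimiser. The norms must then converge too, so the convergence is strong. Hence $\cM_\infty$ is nonempty and compact, and every minimising sequence approaches it.

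For $\theta\in\cM_n$ and $\theta^*\in\cM_\infty$, Lemma~\ref{lem:stab}(d) gives
\[
\cE_\infty(\theta)\le\cE_n(\theta)+C\eps\le\cE_n(\Pi_n\theta^*)+C\eps\le V_\infty+C\eps .
\]
Any sequence $\theta^{(n)}\in\cM_n$ is therefore minimising for $\cE_\infty$, and $\err(n)\to0$.
\end{proof}

Corollary~\ref{cor} now follows from Lemma~\ref{lem:stab}(b) and (d), applied with the new input in place of $x$.

For $\Lambda>0$ let
\[
\cB_n(\Lambda)=\big\{\theta\in\Theta^{(n)}:\ \|\theta\|\le\Lambda,\ |u(t_{i+1})-2u(t_i)+u(t_{i-1})|\le\Lambda\eps^2\text{ for }1\le i\le n-1\big\}.
\]
If $\theta\in\cB_n(\Lambda)$, then $u$ is $\Lambda$-Lipschitz, because its slope on the last cell is zero. The next lemma strengthens the $H^2_\loc$ regularity which is proved in~\cite{TvG} for $C^2$ activations.

\begin{lemma}\label{lem:reg}
There is $\Lambda$ with $\cM_n\subset\cB_n(\Lambda)$ for all $n$. Every $\theta^*=(u,w)\in\cM_\infty$ satisfies $u\in W^{2,\infty}$, $\dot u(1)=0$, and
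\begin{equation}\label{eq:upper}
\cE_\infty(\theta^*+\varphi)\le V_\infty+C\|\varphi\|_{L^1}+\|\varphi\|^2\qquad\text{for }\varphi\in H^1\text{ with }\|\varphi\|\le1.
\end{equation}
\end{lemma}

\begin{proof}
For small $r\in\R$, minimality and Lemma~\ref{lem:stab}(b) give
\[
0\le2r\langle\theta^*,\varphi\rangle+r^2\|\varphi\|^2+C|r|\|\varphi\|_{L^1}.
\]
Hence $|\langle\theta^*,\varphi\rangle|\le C\|\varphi\|_{L^1}$, which together with Lemma~\ref{lem:stab}(b) proves~\eqref{eq:upper}. It also shows that $\langle\theta^*,\varphi\rangle=\int_0^1f\cdot\varphi$ for some $f\in L^\infty$ and all $\varphi\in H^1$. Compactly supported $\varphi$ give $\ddot u\in L^\infty$, and integration by parts then gives $\dot u(1)=0$.

For $\theta\in\cM_n$, vary one entry of $u(t_i)$, where $1\le i\le n-1$. By Lemma~\ref{lem:stab}(c), the training error is locally Lipschitz in this entry with constant $C\eps$. The derivative of $\|\theta\|^2$ is the corresponding entry of $2u(t_i)-u(t_{i-1})-u(t_{i+1})$, multiplied by $2\alpha_1/\eps$ or $2\alpha_2/\eps$. This includes the case $i=n-1$, since $u(t_n)=u(t_{n-1})$. By minimality the derivative is $O(\eps)$, as required.
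\end{proof}

\subsection{Correcting the Euler Error}\label{sec:corr}

We first show that the trapezoidal rule remains of second order in the presence of kinks, however often they are crossed. This is a discrete counterpart of the fact that taking the positive part preserves functions of bounded Hessian~\cite{Sav}.

\begin{lemma}\label{lem:quad}
Let $z:[0,1]\to\R$ be continuous and affine on each cell. Put $z_i=z(t_i)$ and $\Delta_i=z_{i+1}-z_i$. If $|z_i|\le L$, $|\Delta_i|\le L\eps$ and $|\Delta_i-\Delta_{i-1}|\le L\eps^2$ for all admissible $i$, then
\[
\sum_{i=0}^{n-1}\Big|\int_{t_i}^{t_{i+1}}\sigma(z)\,\dd t-\frac\eps2\big(\sigma(z_i)+\sigma(z_{i+1})\big)\Big|\le C(L,\sigma)\,\eps^2.
\]
\end{lemma}

\begin{proof}
The part $\sigma_0$ contributes $O(\eps^3)$ per cell. The function $\max\{z-\kappa,0\}$ is affine on cell $i$ unless $(z_i-\kappa)(z_{i+1}-\kappa)<0$. We call such a cell a crossing cell; it contributes at most $\eps|\Delta_i|$.

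Let $i<i'$ be consecutive crossing cells, and suppose that $\Delta_i>0$ (the other case is symmetric). Then $z_{i+1}>\kappa$, while one of $z_{i'},z_{i'+1}$ is less than $\kappa$. So $\Delta_l<0$ for some $l$ with $i<l\le i'$, and
\[
|\Delta_i|\le|\Delta_i-\Delta_l|\le L\eps^2(i'-i).
\]
For the last crossing cell we use $|\Delta_i|\le L\eps$. The sum of $|\Delta_i|$ over all crossing cells is thus at most $2L\eps$.
\end{proof}

For the rest of this subsection fix $\theta^*=(u,w)\in\cM_\infty$ satisfying the independence condition. Write $u=(K,b)$, $X=X[\theta^*]$, $z=u\hat X$ and
\[
g(t)=\tfrac12\big(\sigma(z(t))-\sigma(z(0))\big).
\]
The functions $\psi$, $\eta$ and $\zeta$ below are first order corrections to $u$, $X$ and $z$.

\begin{lemma}\label{lem:corr}
There are Lipschitz functions $\psi:[0,1]\to\R^{d\times(d+1)}$ and $\eta:[0,1]\to\R^{d\times S}$ such that, with $\zeta=K\eta+\psi\hat X$,
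\begin{equation}\label{eq:eta}
\eta(t)=g(t)+\int_0^t\sigma'(z)\odot\zeta,
\end{equation}
and
\begin{equation}\label{eq:small}
\int_{\{\dist(z_{js},Z)\le\rho\}}|\zeta_{js}|\le C\rho\qquad\text{for all }j,\ s\text{ and }\rho>0.
\end{equation}
\end{lemma}

\begin{proof}
Fix a neuron $j$ and a time, and let $\cS$ be the set of samples that are singular for $j$ at that time. Choose a relatively open neighbourhood $I$ of that time such that~\eqref{eq:regular} holds on $I$ for all $s\notin\cS$, and such that the submatrix $\hat X_\cS(t)$ has full column rank on the closure of $I$. For a row vector $r\in\R^{1\times S}$ set
\[
P(t)r=r_\cS\big(\hat X_\cS(t)^\top\hat X_\cS(t)\big)^{-1}\hat X_\cS(t)^\top\in\R^{1\times(d+1)},
\]
with $P=0$ if $\cS=\emptyset$. The linear map $P(t)$ is Lipschitz in $t\in I$, and $(P(t)r)\hat X_s(t)=r_s$ for $s\in\cS$.

Cover $[0,1]$ by finitely many such neighbourhoods $I_l$, with associated $\cS_l$ and $P_l$. Take a subordinate Lipschitz partition of unity $\chi_l$ and put $P^j=\sum_l\chi_lP_l$. Then
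\begin{equation}\label{eq:partition}
\big|r_s-(P^j(t)r)\hat X_s(t)\big|\le C|r|\sum_{l:\,s\notin\cS_l}\mathbf 1_{I_l}(t).
\end{equation}
Define the $j$th row of $\psi$ in terms of $\eta$ by $\psi_{j\cdot}=-P^j(K_{j\cdot}\eta)$. Then~\eqref{eq:eta} is a linear Volterra equation for $\eta$ with bounded measurable coefficients, so it has a continuous solution. Since $g$ is Lipschitz, so are $\eta$ and $\psi$. Taking $r=K_{j\cdot}\eta$ in~\eqref{eq:partition} gives
\[
|\zeta_{js}|\le C|K_{j\cdot}|\sum_{l:\,s\notin\cS_l}\mathbf 1_{I_l},
\]
and~\eqref{eq:small} follows from~\eqref{eq:regular}.
\end{proof}

The following is the main estimate. Its error is of order $\eps^2$ within distance $O(\eps)$ of $\theta^*$, although neither functional need be differentiable there.

\begin{proposition}\label{prop:key}
There is $\gamma(\theta^*)\in\R$ such that, for every $\Lambda$, every $n$ and every $\theta\in\cB_n(\Lambda)$,
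\[
\big|\cE_n(\theta)-\cE_\infty(\theta+\eps\psi)-\gamma(\theta^*)\eps\big|\le C_\Lambda\,\eps\big(\eps+\|\theta-\theta^*\|\big).
\]
\end{proposition}

\begin{proof}
Write $\theta=(\tilde u,\tilde w)$, $\rho=\eps+\|\theta-\theta^*\|$ and $X^{(n)}=X^{(n)}[\theta]$. Let $z^{(n)}$ be the piecewise affine interpolant of $\tilde u\hat X^{(n)}$ at $t_0,\dots,t_n$. Both factors are affine on each cell and have bounded slopes. Together with Lemma~\ref{lem:stab}, this gives
\begin{equation}\label{eq:close}
z^{(n)}=\tilde u\hat X^{(n)}+O(\eps^2),\qquad X^{(n)}=X+O(\rho),\qquad z^{(n)}=z+O(\rho).
\end{equation}

The first differences of $z^{(n)}$ are $O(\eps)$. By~\eqref{eq:resnet}, the second differences of $X^{(n)}$ are then $O(\eps^2)$, and by the discrete product rule so are those of $z^{(n)}$. Applying Lemma~\ref{lem:quad} to each entry, we get
\[
x+\int_0^{t_i}\sigma(z^{(n)})=X^{(n)}(t_i)+\frac\eps2\big(\sigma(z^{(n)}(t_i))-\sigma(z^{(n)}(0))\big)+O(\eps^2).
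\]
On each cell $\dot X^{(n)}=\sigma(z^{(n)})+O(\eps)$. Using~\eqref{eq:close} and the Lipschitz continuity of $g$, we obtain for all $t$
\begin{equation}\label{eq:trap}
x+\int_0^t\sigma(z^{(n)})=X^{(n)}(t)+\eps g(t)+O(\eps\rho).
\end{equation}

Put $Y=X^{(n)}+\eps\eta$. By~\eqref{eq:close} and $\tilde u=u+O(\rho)$,
\begin{equation}\label{eq:preact}
(\tilde u+\eps\psi)\hat Y=z^{(n)}+\eps\zeta+O(\eps\rho).
\end{equation}
We claim that
\begin{equation}\label{eq:lin}
\int_0^1\big|\sigma(z^{(n)}+\eps\zeta)-\sigma(z^{(n)})-\eps\,\sigma'(z)\odot\zeta\big|\le C\eps\rho.
\end{equation}
Choose $C_1$ with $|z^{(n)}-z|+\eps|\zeta|\le C_1\rho$, and consider the entry $(j,s)$. Where $\dist(z_{js},Z)>C_1\rho$, the interval of radius $C_1\rho$ about $z_{js}$ contains no kink. On it $\sigma'$ differs from $\sigma_0'$ by a constant, so the integrand is $O(\eps\rho)$. At all other times the integrand is at most $C\eps|\zeta_{js}|$, and~\eqref{eq:small} applies. This proves~\eqref{eq:lin}.

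Combining~\eqref{eq:preact}, \eqref{eq:lin}, \eqref{eq:trap} and~\eqref{eq:eta}, in this order, yields
\[
x+\int_0^t\sigma\big((\tilde u+\eps\psi)\hat Y\big)=X^{(n)}(t)+\eps g(t)+\eps\int_0^t\sigma'(z)\odot\zeta+O(\eps\rho)=Y(t)+O(\eps\rho).
\]
By Lemma~\ref{lem:stab}(a), $X[\theta+\eps\psi]=X^{(n)}+\eps\eta+O(\eps\rho)$. Since $\ell\in C^{1,1}_\loc$, it follows that
\[
\ell\big(X[\theta+\eps\psi](1),\tilde w\big)=\ell\big(X^{(n)}(1),\tilde w\big)+\eps\nabla_X\ell(X(1),w)\cdot\eta(1)+O(\eps\rho).
\]
Also $\|\theta+\eps\psi\|^2=\|\theta\|^2+2\eps\langle\theta^*,\psi\rangle+O(\eps\rho)$. The proposition holds with
\[
\gamma(\theta^*)=-\nabla_X\ell(X(1),w)\cdot\eta(1)-2\langle\theta^*,\psi\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of the First Order Rate}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By quadratic growth the points of the compact set $\cM_\infty$ are isolated, so $\cM_\infty$ is finite. It suffices to prove~\eqref{eq:rate} for large $n$.

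Let $\theta^*=(u,w)\in\cM_\infty$, take $\psi$ from Lemma~\ref{lem:corr}, and put $\bar\theta=\Pi_n(\theta^*-\eps\psi)$. Recall that $u\in W^{2,\infty}$, that $\psi$ is Lipschitz, and that $\dot u=O(\eps)$ on the last two cells because $\dot u(1)=0$. Hence $\bar\theta\in\cB_n(\Lambda)$ for some $\Lambda$ independent of $n$. For the same reasons,
\[
\varphi:=\bar\theta+\eps\psi-\theta^*=(\Pi_n-\Id)u-\eps(\Pi_n-\Id)\psi
\]
satisfies $\|\varphi\|_\infty\le C\eps^2$ and $\|\varphi\|\le C\eps$. In particular $\|\bar\theta-\theta^*\|\le C\eps$. Proposition~\ref{prop:key} and~\eqref{eq:upper} give
\begin{equation}\label{eq:Vup}
V_n\le\cE_n(\bar\theta)\le V_\infty+\gamma(\theta^*)\eps+C\eps^2\qquad\text{for every }\theta^*\in\cM_\infty.
\end{equation}

Now let $\theta\in\cM_n$, let $\theta^*\in\cM_\infty$ be nearest to it, and put $\delta=\|\theta-\theta^*\|$. Since $\delta\le\err(n)\to0$, quadratic growth applies at $\theta+\eps\psi$ for large $n$. By Lemma~\ref{lem:reg}, Proposition~\ref{prop:key} and Young's inequality,
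\begin{align}
V_n=\cE_n(\theta)&\ge V_\infty+c_0\|\theta+\eps\psi-\theta^*\|^2+\gamma(\theta^*)\eps-C\eps(\eps+\delta)\notag\\
&\ge V_\infty+\gamma(\theta^*)\eps+\frac{c_0}4\delta^2-C\eps^2.\label{eq:Vlow}
\end{align}
Comparing~\eqref{eq:Vup} with~\eqref{eq:Vlow} gives $\delta\le C\eps$. The same two inequalities give the second estimate in~\eqref{eq:rate}, with $\gamma=\min_{\theta^*\in\cM_\infty}\gamma(\theta^*)$.
\end{proof}

\subsection{Growth of the Limit Objective}\label{sec:generic}

In this subsection $Z=\emptyset$. For $\theta=(u,w)\in\Theta$ let $X=X[\theta]$ and $z=u\hat X$, and define the adjoint state $p$ and the function $f$ by
\[
\dot p=-K^\top(\sigma'(z)\odot p),\qquad p(1)=\nabla_X\ell(X(1),w),\qquad f=(\sigma'(z)\odot p)\hat X^\top .
\]
If $x$ and $u$ are varied in the directions $x'$ and $\varphi$, the linearised state $X'$ solves $\dot X'=\sigma'(z)\odot(KX'+\varphi\hat X)$ with $X'(0)=x'$. Thus $\frac{\dd}{\dd t}(p\cdot X')=f\cdot\varphi$, and the derivative of the training error in this direction is
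\[
p(0)\cdot x'+\int_0^1f\cdot\varphi .
\]
By Gr\"onwall's inequality, $X$, $p$ and $f$ are Lipschitz functions of $(\theta,x)$ on bounded sets. Hence $\cE_\infty$ is $C^{1,1}$ in $(\theta,x,\lambda)$ on bounded sets. Writing $\Delta(\theta)=\cE_\infty(\theta)-V_\infty$, we obtain from~\eqref{eq:descent} that
\begin{equation}\label{eq:grad}
\|\nabla\cE_\infty(\theta)\|^2\le C\Delta(\theta)\qquad\text{on bounded sets}.
\end{equation}

Let $2q$ be the $u$-component of $\nabla\cE_\infty(\theta)\in\Theta$. Then $\langle u-q,\varphi\rangle+\frac12\int_0^1f\cdot\varphi=0$ for all $\varphi\in H^1$. Index the entries of $u$ by $k$, consistently with $v$, and let $\alpha_{(k)}\in\{\alpha_1,\alpha_2\}$ be the coefficient of $\dot u_k^2$ in the norm. The function $\bar u=u_k-q_k$ satisfies $2\alpha_{(k)}\ddot{\bar u}=f_k$ and $\alpha_{(k)}\dot{\bar u}(0)=\lambda_k\bar u(0)$. Therefore $(u,X,p)$ solves the forward system
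\begin{equation}\label{eq:forward}
\begin{gathered}
u_k(t)=q_k(t)+\Big(1+\frac{\lambda_kt}{\alpha_{(k)}}\Big)\big(u_k(0)-q_k(0)\big)+\frac1{2\alpha_{(k)}}\int_0^t(t-r)f_k(r)\,\dd r,\\
X(t)=x+\int_0^t\sigma(z),\qquad p(t)=p(0)-\int_0^tK^\top(\sigma'(z)\odot p),
\end{gathered}
\end{equation}
where $z$ and $f$ are the functions of $(u,X,p)$ given above. This system shows that an almost critical point is almost determined by finitely many numbers.

\begin{lemma}\label{lem:forward}
Let $(u,X,p)$ and $(\tilde u,\tilde X,\tilde p)$ solve~\eqref{eq:forward} with forcing terms $q$ and $0$ respectively. Then
\[
\|u-\tilde u\|\le C\big(|u(0)-\tilde u(0)|+|p(0)-\tilde p(0)|+\|q\|\big),
\]
where $C$ depends on the two solutions only through their supremum norms.
\end{lemma}

\begin{proof}
All integrands in~\eqref{eq:forward} are locally Lipschitz in $(u,X,p)$. Subtracting the two systems and applying Gr\"onwall's inequality bounds $\|u-\tilde u\|_\infty+\|X-\tilde X\|_\infty+\|p-\tilde p\|_\infty$ by the right-hand side. Differentiating the first equation then bounds $\|\dot u-\dot{\tilde u}\|_{L^2}$.
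\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Theorem~\ref{thm:rate}, it is enough to show that for almost every $\omega=(x,\lambda)$ all minimisers have quadratic growth. We display the dependence on $\omega$ by writing $\cE_\infty(\theta;\omega)$ and $V(\omega)=\min\cE_\infty(\cdot;\omega)$. Note that
\[
\nabla_\omega\cE_\infty(\theta;\omega)=\big(p(0),\,v_1(\theta)^2,\dots,v_N(\theta)^2\big).
\]

\emph{Step 1: the exceptional set.} Minimisers are bounded locally uniformly in $\omega$. Locally, $V$ is therefore an infimum of functions with a common $C^{1,1}$ bound, and so it is semiconcave. We discard the null set on which Alexandrov's expansion fails.

Let $\mathbf e_k$ be the unit vector in the direction of $\lambda_k$. As an infimum of nondecreasing affine functions of $\lambda_k$, the function $V$ is nondecreasing and concave in $\lambda_k$. The Borel set
\[
\mathcal N_k=\big\{\omega:\ V(\omega+r\mathbf e_k)=V(\omega)\text{ for all }r>0,\ \ V(\omega-r\mathbf e_k)<V(\omega)\text{ for all }r\in(0,\lambda_k)\big\}
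\]
meets each line parallel to $\mathbf e_k$ at most once, so it is null. We discard $\mathcal N_1,\dots,\mathcal N_N$ as well, and fix a remaining $\omega$ and a minimiser $\theta^*$. Let $p^*$ be its adjoint state and $v^*=v(\theta^*)$.

\emph{Step 2: control of the derivatives in $\omega$.} For $\|\theta-\theta^*\|\le1$ and small $e$,
\[
\cE_\infty(\theta;\omega+e)-V(\omega)-\nabla V(\omega)\cdot e\ \ge\ V(\omega+e)-V(\omega)-\nabla V(\omega)\cdot e\ \ge\ -C|e|^2 .
\]
Applying~\eqref{eq:descent} to the left-hand side gives $|\nabla_\omega\cE_\infty(\theta;\omega)-\nabla V(\omega)|^2\le C\Delta(\theta)$. In particular $\nabla V(\omega)=\nabla_\omega\cE_\infty(\theta^*;\omega)$, and hence
\begin{equation}\label{eq:obs}
|p(0)-p^*(0)|^2+\sum_{k=1}^N\big(v_k(\theta)^2-(v_k^*)^2\big)^2\le C\Delta(\theta).
\end{equation}

\emph{Step 3: control of $v$.} If $v_k^*\ne0$, then~\eqref{eq:obs} gives $|v_k(\theta)-v_k^*|^2\le C\Delta(\theta)$ for $\theta$ near $\theta^*$. If $v_k^*=0$, then $\partial_{\lambda_k}V(\omega)=0$. Monotonicity and concavity imply that $V(\omega+r\mathbf e_k)=V(\omega)$ for all $r>0$. Since $\omega\notin\mathcal N_k$, there is $r\in(0,\lambda_k)$ with $V(\omega-r\mathbf e_k)=V(\omega)$. Consequently
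\[
\cE_\infty(\theta;\omega)-rv_k(\theta)^2=\cE_\infty(\theta;\omega-r\mathbf e_k)\ge V(\omega),
\]
that is, $rv_k(\theta)^2\le\Delta(\theta)$. Altogether $|v(\theta)-v^*|^2\le C\Delta(\theta)$ near $\theta^*$.

\emph{Step 4: conclusion.} The vector $v$ contains $u(0)$ and $w$, and $\theta^*$ solves~\eqref{eq:forward} with zero forcing. Lemma~\ref{lem:forward}, \eqref{eq:grad}, \eqref{eq:obs} and Step~3 give $\|\theta-\theta^*\|^2\le C\Delta(\theta)$ near $\theta^*$. This is quadratic growth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Put $\xi(\theta)=(u(0),w,p(0))$, fix $\theta^*\in\cM_\infty$, and let $\xi^*=\xi(\theta^*)$. With $q=0$, the system~\eqref{eq:forward} is an analytic initial value problem for $(u,\dot u,X,p)$. Its solution with data $\xi^*$ exists on $[0,1]$. The same is therefore true for data $\xi$ near $\xi^*$, and the solution depends analytically on $\xi$. Let $\vartheta(\xi)=(u,w)\in\Theta$ be the resulting parameter. Near $\xi^*$ the map $\vartheta$ is Lipschitz, and $\Delta\circ\vartheta$ is real analytic and vanishes at $\xi^*$.

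Let $\theta$ be near $\theta^*$ and $\xi=\xi(\theta)$. By Lemma~\ref{lem:forward} and~\eqref{eq:grad}, $\|\theta-\vartheta(\xi)\|\le C\Delta(\theta)^{1/2}$. Hence $\Delta(\vartheta(\xi))\le C\Delta(\theta)^{1/2}$. The \L ojasiewicz inequality provides a zero $\xi'$ of $\Delta\circ\vartheta$ with $|\xi-\xi'|\le C\Delta(\theta)^{\beta}$, for some $\beta\in(0,\frac12]$. As $\vartheta(\xi')\in\cM_\infty$, we obtain
\[
\dist(\theta,\cM_\infty)\le C\Delta(\theta)^\beta .
\]
By compactness, an estimate of this form holds on a neighbourhood of $\cM_\infty$. Lemma~\ref{lem:compact} completes the proof.
\end{proof}

\subsection{Examples of Slow Convergence}\label{sec:slow}

Let $d=m=1$ and $\alpha_1=\alpha_2=\tau_1=\tau_2=1$. The regulariser is $\|K\|^2+\|b\|^2+\alpha_3W^2+\alpha_4c^2$, where $\|K\|^2=K(0)^2+\int_0^1\dot K^2$. Put
\[
\cA_n(K)=\sum_{i=0}^{n-1}\log\big(1+\eps|K(t_i)|\big),\qquad\cA_\infty(K)=\int_0^1|K|.
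\]
For $A\ge0$, let $J_n(A)$ be the minimum of $\|K\|^2$ over the weights $K$ of $n$-layer networks with $\cA_n(K)=A$. Define $J_\infty(A)$ in the same way, over $H^1$.

The function $k(t)=1+t-t^2/2$ satisfies $\langle k,K\rangle=\int_0^1K$, $\|k\|^2=\frac43$ and $\int_0^1k^2=\frac95$. By the Cauchy--Schwarz inequality applied to $|K|$, we have $J_\infty(A)=\frac34A^2$, and the only nonnegative minimiser is $\frac34Ak$.

\begin{lemma}\label{lem:J}
Uniformly for bounded $A\ge0$,
\[
J_n(A)=\tfrac34A^2+\eps Q(A)+O(\eps^2),\qquad Q(A)=\tfrac9{32}A^2+\tfrac{243}{320}A^3 .
\]
The minimum is attained at some $K\ge0$, and every such minimiser satisfies $\|K-\frac34Ak\|\le C\eps$.
\end{lemma}

\begin{proof}
Let $k_n$ be continuous, with $k_n(0)=1$ and slope $1-t_i$ on $[t_{i-1},t_i]$. Summation by parts gives $\langle k_n,K\rangle=\eps\sum_{i<n}K(t_i)$. Moreover $\|k_n-k\|=O(\eps)$ and $\|k_n\|^2=\frac43-\frac\eps2+\frac{\eps^2}6$.

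Replacing the nodal values of $K$ by their absolute values does not increase $\|K\|$, so we may take $K\ge0$. Since $\cA_n(\mu k_n)\ge\log(1+\mu)$ for $\mu\geq0$, some bounded nonnegative multiple of $k_n$ is admissible. We may thus restrict to bounded $K$. Write $K=\mu k_n+K^\perp$ with $\langle K^\perp,k_n\rangle=0$. Expanding the logarithm gives
\[
A=\mu\|k_n\|^2-\tfrac9{10}\eps\mu^2+O\big(\eps\|K^\perp\|+\eps^2\big).
\]
In particular $\mu=\frac34A+O(\eps)$, and
\[
\|K\|^2=\frac{(\mu\|k_n\|^2)^2}{\|k_n\|^2}+\|K^\perp\|^2=\tfrac34A^2+\eps Q(A)+\|K^\perp\|^2+O\big(\eps\|K^\perp\|+\eps^2\big).
\]
Comparison with the admissible multiple of $k_n$ shows that $\|K^\perp\|=O(\eps)$ at a minimiser. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(i) and (ii)]
For a parameter $A_*\in[\frac12,\frac{\sqrt3}2]$, take $Y=(27A_*/8)^{1/2}$ and
\[
(x_1,y_1)=(0,-Y),\qquad(x_2,y_2)=(1,Y),\qquad\alpha_3=\tfrac34(2+\sqrt3)e^{2A_*},\qquad\alpha_4=2 .
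\]

\emph{Reduction to one variable.} This step applies both to finite $n$ and to $n=\infty$. Let $X_1,X_2$ be the final states, $D=X_2-X_1$ and $T=X_1+X_2$. Minimising first in $c$ and then in $W$ gives
\[
\min_{W,c}\Big(\sum_{s=1}^2(WX_s+c-y_s)^2+\alpha_3W^2+2c^2\Big)=2Y^2-\frac{Y^2D^2}{\alpha_3+D^2/2+T^2/4}.
\]
Since ReLU is nonnegative, $X_1,X_2\ge0$ and so $T\ge|D|$. Since it is $1$-Lipschitz, $|D|\le e^A$ with $A=\cA_n(K)$. Hence
\begin{equation}\label{eq:reduce}
\cE_n(\theta)\ge2Y^2-\tfrac92A_*P(A)+\|K\|^2+\|b\|^2,\qquad P(A)=\frac{\frac34e^{2A}}{\alpha_3+\frac34e^{2A}}.
\end{equation}
When $b=0$ we have $X_1=0$, and equality holds precisely if $K\ge0$ and
\begin{equation}\label{eq:W}
W=\frac{Ye^A}{\alpha_3+\frac34e^{2A}},\qquad c=-\tfrac14We^A .
\end{equation}
The minimisers of $\cE_n$ are therefore described as follows: $A$ minimises $J_n-\frac92A_*P$, the weight $K\ge0$ attains $J_n(A)$, $b=0$, and~\eqref{eq:W} holds. The derivative of $W$ with respect to $A$ is nonzero at $A_*$, because $\alpha_3\ne\frac34e^{2A_*}$.

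\emph{The limit problem.} Let $G(A)=\frac34A^2-\frac92A_*P(A)$. We have $P'=2P(1-P)$ and $P(A_*)=(3-\sqrt3)/6$. This is the unique value of $P\in(0,1)$ that maximises $P''=4P(1-P)(1-2P)$. At $A_*$ the first four derivatives of $P$ are $\frac13$, $\frac2{3\sqrt3}$, $0$ and $-\frac8{3\sqrt3}$. Thus
\[
G'(A_*)=0,\qquad G''(A)>G''(A_*)=\tfrac32-\sqrt3A_*\ge0\quad\text{for }A\ne A_* .
\]
So $A_*$ is the unique minimiser of $G$, and $\cE_\infty$ has a unique minimiser $\theta^*$.

For $\theta^{(n)}\in\cM_n$ let $A_n=\cA_n(K^{(n)})$. These numbers are bounded, so Lemma~\ref{lem:J} shows that $A_n\to A_*$. It also shows that $\|\theta^{(n)}-\theta^*\|\le C(|A_n-A_*|+\eps)$ and that, for large $n$,
\begin{equation}\label{eq:compare}
G(A_n)+\eps Q(A_n)\le G(A)+\eps Q(A)+C_0\eps^2\qquad\text{for all }A\in[0,2],
\end{equation}
with an absolute constant $C_0$. By~\eqref{eq:W}, $|W^{(n)}-W^*|$ is comparable to $|A_n-A_*|$.

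\emph{Part (i).} Take $A_*=\sqrt3/2$. Then $G(A)=G(A_*)+\frac14(A-A_*)^4+O(|A-A_*|^5)$. Write $A_n=A_*+\eps^{1/3}a_n$. Choosing $A=A_*$ in~\eqref{eq:compare} shows that $a_n$ is bounded. Choosing $A=A_*+\eps^{1/3}a$ and dividing by $\eps^{4/3}$ then shows that every limit point of $a_n$ minimises $\frac14a^4+Q'(A_*)a$. Hence $a_n\to-Q'(A_*)^{1/3}\ne0$, which proves (i).

\emph{Part (ii).} Fix $R$ with $Q'(\frac12)R\ge C_0+3$, and then $A_*<\sqrt3/2$ with $G''(A_*)R^2\le2$. Use $A=A_*-R\eps$ and $G(A_n)\ge G(A_*)$ in~\eqref{eq:compare}. For large $n$ this gives
\[
Q(A_n)-Q(A_*)\le\eps\big(\tfrac12G''(A_*)R^2-Q'(A_*)R+C_0+o(1)\big)\le-\eps,
\]
and the lower bound follows.

It remains to check the hypotheses of Theorem~\ref{thm:rate}. Near $\theta^*$ we have $K>0$, so $\|K\|^2=\frac34A^2+\|K-\frac34Ak\|^2$. By~\eqref{eq:reduce} and $G''\ge G''(A_*)>0$, the excess $\cE_\infty(\theta)-V_\infty$ controls $\|K-K^*\|^2+\|b\|^2$. By strong convexity in $w$, it also controls the squared distance from $w$ to the optimal $w$ for the given final states, and the latter is a locally Lipschitz function of $(K,b)$. So $\theta^*$ has quadratic growth. At $\theta^*$ the first sample has $z\equiv0$ while $K^*>0$, so it is singular at every time. The second has $z>0$ and is regular. As $\hat X_1\neq0$, the independence condition holds.
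\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(iii)]
Increasing $r_n$ if necessary, we may assume that it is nonincreasing and that $r_n\ge\eps$. Take $x_1=y_1=-1$, $x_2=y_2=1$, $\alpha_3=\alpha_4=1$ and $\cL(z,y)=\frac12L(yz)$, with a convex function $L\ge0$ to be chosen.

The network computes an affine map $x\mapsto Fx+B$. Its slope $F$ does not depend on $b$ or $c$, and $|F|\le|W|e^A$ with $A=\cA_n(K)$. The training error is $\frac12(L(F+B)+L(F-B))\ge L(F)$, and $B=0$ if $b=c=0$. For $n\le\infty$, every minimiser therefore has $b=c=0$, and its pair $(F,A)$ minimises
\begin{equation}\label{eq:red2}
L(F)+F^2e^{-2A}+J_n(A).
\end{equation}
If $F\ne0$, then $K$ is a nonnegative minimiser for $J_n(A)$ and $W=Fe^{-A}$.

Let $j(F)=\min_{A\ge0}(F^2e^{-2A}+\frac34A^2)$. The unique minimiser $a(F)$ solves $\frac34ae^{2a}=F^2$, so $a$ and $j$ are smooth. As $j$ is an infimum of quadratics with second derivative at most $2$, we have $j''\le2$. For $F>0$ we have $a'>0$ and $j'=\sqrt{3a}\,e^{-a}$. Choose $F_*>0$ with $a(F_*)=1$. Then $j''<0$ on a compact interval $I$ with $F_*$ in its interior.

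Let $\phi$ be a $C^\infty$ function with the following properties:
\begin{itemize}
\item $\phi(F_*)=\phi'(F_*)=0$;
\item $\phi''>0$ away from $F_*$, and $\phi''\ge3$ outside $I$;
\item $\phi''\le n^{-2}$ on $[F_*-\sqrt{r_n},F_*]$ for all large $n$.
\end{itemize}
Such a function exists because a compact set not containing $F_*$ meets only finitely many of these intervals. Near $F_*$ one can take $\phi''$ to be a sum of bump functions with sufficiently rapidly decreasing positive coefficients. The function $\phi-j$ is strongly convex, so we can put $L=\phi-j+C_2\ge0$ for a suitable constant $C_2$.

For $n=\infty$, the expression~\eqref{eq:red2} is at least $\phi(F)+C_2$, with equality exactly when $A=a(F)$. So $\cE_\infty$ has a unique minimiser, and $K^*=\frac34k$ has integral $1$. For finite $n$, compare a minimiser with the pair $F=F_*-\sqrt{r_n}$, $A=a(F)$, for which $\phi(F)\le\eps^2$ when $n$ is large. With $A_n=\cA_n(K^{(n)})$, Lemma~\ref{lem:J} gives
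\[
Q(A_n)\le Q\big(a(F_*-\sqrt{r_n})\big)+C\eps .
\]
Since $Q$ is increasing, $Q'(1)>0$, $a'(F_*)>0$ and $\eps\le r_n$, we obtain $1-A_n\ge\sqrt{r_n}/C$ for large $n$. Finally, $A_n=\int_0^1|K^{(n)}|+O(\eps)$. Therefore
\[
\|K^{(n)}-K^*\|_{L^2}\ge1-A_n-C\eps\ge r_n
\]
for large $n$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

No rate can be added to the theorem of~\cite{TvG} for all data, even for a linear network with a smooth strongly convex loss. For $C^{1,1}$ activations and losses the failure is confined to a null set of inputs and weights. Outside this set the conjectured rate holds, and it holds for the derivatives of the parameters as well. With ReLU, a sample resting on the kink does not by itself slow the convergence. The rate $n^{-1/3}$ in our example comes from the loss of quadratic growth.

Two questions remain open. First, Theorem~\ref{thm:generic} varies the entries of $\lambda$ separately. Unless $d=m=1$, the vectors $\lambda$ that are constant on the four blocks form a null set. Theorem~\ref{thm:rate} and Proposition~\ref{prop:analytic} apply to them, but we have not shown that quadratic growth is generic within that family. Second, for ReLU we do not know whether the hypotheses of Theorem~\ref{thm:rate} hold generically, or whether the independence condition can be dropped. Without it, quadratic growth and Lemma~\ref{lem:compact} still give $\err(n)=O(n^{-1/2})$.

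\begin{thebibliography}{99}
\small
\bibitem{BM} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{Cell} E.~Celledoni, M.~J. Ehrhardt, C.~Etmann, R.~I. McLachlan, B.~Owren, C.-B. Sch\"onlieb and F.~Sherry. Structure preserving deep learning. arXiv:2006.03364.
\bibitem{Chizat} L.~Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.
\bibitem{CNR} C.~Clason, V.~H. Nhu and A.~R\"osch. Numerical analysis of a nonsmooth quasilinear elliptic control problem: II. Finite element discretization and error estimates. arXiv:2303.03060.
\bibitem{DD} S.~Daudin and F.~Delarue. Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
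\bibitem{DH} A.~L. Dontchev and W.~W. Hager. The Euler approximation in state constrained optimal control. \emph{Math. Comp.}, 70:173--203, 2001.
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{E} W.~E. A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.}, 5:1--11, 2017.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Falk} R.~S. Falk. Error estimates for the approximation of a class of variational inequalities. \emph{Math. Comp.}, 28:963--971, 1974.
\bibitem{HR} E.~Haber and L.~Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems}, 34:014004, 2018.
\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Second edition, Springer, 2006.
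\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. In \emph{Proc. CVPR}, 770--778, 2016.
\bibitem{HSTW} J.~Huang, H.~Su, X.-C. Tai and C.~Wu. Mathematical modeling and convergence analysis of deep neural networks with dense layer connectivities in deep learning. arXiv:2510.02049.
\bibitem{LW} X.~Lin and C.~Wu. Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems. arXiv:2605.27133.
\bibitem{MWSB} P.~Marion, Y.-H. Wu, M.~E. Sander and G.~Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.
\bibitem{SAP} M.~E. Sander, P.~Ablin and G.~Peyr\'e. Do residual neural networks discretize neural ordinary differential equations? arXiv:2205.14612.
\bibitem{Sav} G.~Savar\'e. On the regularity of the positive part of functions. \emph{Nonlinear Anal.}, 27:1055--1074, 1996.
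\bibitem{TvG} M.~Thorpe and Y.~van Gennip. Deep limits of residual neural networks. arXiv:1810.11741, version of November 2022.
\end{thebibliography}

\end{document}
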